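# From Bounded Cycles to Structured Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what it costs to turn a Mealy machine with few simple cycles into a *structured* machine, that is, one whose state graph is the control flow of a program without gotos or auxiliary variables. For every fixed $0<\alpha\le 1/2$, a machine with $n$ states and $m$ cycles has an equivalent structured machine with $n\cdot 2^{\tilde O(m^{\alpha})}$ states and $2^{\tilde O(m^{1-\alpha})}$ cycles. A family of LTL specifications shows that this trade-off is optimal up to the polylogarithmic factors in the exponents. In particular, structuring raises the number of cycles from $m$ to $2^{m^{1/2+o(1)}}$ in the worst case. If only states are counted, the worst-case blow-up is quasi-polynomial in $m$, but not polynomial. The upper bounds rest on a new separator theorem for directed graphs with few cycles.

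## 1 Introduction

A synthesized controller is easier to trust if it can be read. Bounded Synthesis [7] therefore limits the number of states of the implementation, and Bounded Cycle Synthesis, due to Finkbeiner and Klein [6], also limits the number of its simple cycles. They motivate the second parameter by a comparison with programming languages. Programs owe their readability to disciplined loops, and a machine with few cycles should be close to such a program.

How close is it? The question has a precise meaning. Programs built from conditionals, loops and multi-level exits have exactly the *reducible* flow graphs, in which every loop has a single entry [12,16,17]. Call a Mealy machine *structured* if its state graph is reducible. We allow no auxiliary variables, since with a variable for the state every machine becomes a single loop. (For the synthesis of programs with variables, see [8,14].) If a specification has an implementation with $m$ cycles, how many states and cycles does a structured implementation need?

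Every machine can be made structured by copying states. Carter, Ferrante and Thomborson [3] showed that exponentially many copies can be necessary. Their example is the complete graph, which has a huge number of cycles, so it says nothing about our question. In terms of $m$, unfolding each strongly connected component into its tree of simple paths gives a blow-up of $2^{O(m)}$.

We show that the answer depends sharply on what is counted.

* **States.** A blow-up of $2^{O(\log^3 m/\log\log m)}$ suffices (Theorem 2). A blow-up of $2^{\Omega(\log^2 m/\log\log m)}$ can be necessary (Theorem 3).
* **Cycles.** A structured implementation with $2^{\tilde O(\sqrt m)}$ cycles always exists (Theorem 4), and $2^{\Omega(\sqrt m)}$ cycles can be necessary (Theorem 5).
* **Both.** There are specifications for which every structured implementation satisfies $\log(\text{states})\cdot\log(\text{cycles})=\Omega(m)$. Theorem 4 matches this curve for all machines and every fixed $\alpha$, up to polylogarithmic factors.

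Thus, having few cycles and being a program are competing goals. The example behind the last two items is a chain of four-state cells. Each cell has two lanes in each direction, and every forward lane crosses every backward lane. The crossings keep all cycles short. A structured machine must either remember which lanes it took, which multiplies its loops, or forget them, which creates long cycles.

Our main tool is that a strongly connected graph with at most $m$ vertices and $m$ cycles has a balanced separator of size $O(\log^2 m/\log\log m)$ (Theorem 1). The closest earlier results bound width parameters by the *length* of the cycles [1,13]. For their *number*, some polylogarithmic bound can be derived from the recently announced polynomial Directed Grid Theorem [2], whose exponent exceeds $2\cdot 10^7$. Our proof is elementary and gives the exponent 2.

## 2 Preliminaries

Graphs are finite and directed. They may have self-loops, but no parallel edges. Paths and cycles are simple, whereas walks need not be. We identify a vertex set with the subgraph it induces, and SCC stands for strongly connected component. Logarithms are binary, and $\tilde O$ hides factors polylogarithmic in $m$.

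An *ear* of a set $S$ is a walk $s,w_1,\dots,w_j,s'$ with $j\ge1$, $s,s'\in S$ and distinct $w_i\notin S$. We use two simple facts.

* **(F1)** A strongly connected graph $(V,E)$ has at least $|E|-|V|+1$ cycles. This follows from an ear decomposition.
* **(F2)** In a graph with $m$ cycles, a strongly connected set $S$ has at most $m$ ears. Indeed, a path inside $S$ closes an ear to a cycle, and this cycle determines the ear.

The *depth* $d(G)$ is defined as follows. The empty graph has depth 0. If $G$ is strongly connected, then $d(G)=1+\min_v d(G-v)$. Otherwise, $d(G)$ is the maximal depth of an SCC. This is Eggan's cycle rank [5,10] of $G$ with all self-loops added. Depth is monotone under subgraphs and satisfies $d(G)\le |X|+d(G-X)$.

**Structured graphs.** In a rooted graph, all vertices are reachable from the root; our constructions tacitly discard the others. A *root path* is a path that starts at the root. A vertex $x$ *dominates* $y$ if every root path to $y$ contains $x$. An edge is a *back edge* if its head dominates its tail. Root paths contain no back edges.

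A rooted graph is *structured* (reducible) if every cycle contains a back edge. Equivalently, every strongly connected subgraph contains a vertex, its *header*, that dominates all of its vertices [12,18].

We often assemble a graph from disjoint structured *blocks*, such that the root and all heads of edges between blocks are roots of blocks. Back edges of the blocks then remain back edges, which gives:

* **(F3)** If the edges between blocks, other than back edges, connect the blocks acyclically, then the assembled graph is structured.

**Machines and covers.** Mealy machines and LTL are defined as in [6]. The cycles of a machine are those of its state graph, with input labels ignored. Two machines are *equivalent* if they produce the same outputs on all inputs.

A *cover* of $G$ from a vertex $a$ is a rooted graph $R$ with a map $\pi$ to the vertices of $G$. The map sends the root to $a$, and it sends the successors of each vertex $x$ onto the successors of $\pi(x)$. We say that $x$ is a *copy* of $\pi(x)$, or lies *over* it. In all covers we construct, distinct successors of $x$ lie over distinct vertices. Such a cover of a state graph, from the initial state, is the state graph of an equivalent machine.

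Conversely, let $G=(V,E)$ have root $a$ and outdegrees between 1 and 8. Take three input signals $\mathcal I$ and a function $\delta\colon V\times 2^{\mathcal I}\to V$ whose values at $v$ are exactly the successors of $v$. With one output signal per vertex, define

$$\varphi_G \;=\; a\wedge\bigwedge_{v\ne a}\neg v\;\wedge\;\Box\bigwedge_{v\in V}\Big(\bigcirc v\leftrightarrow\bigvee_{\delta(u,\nu)=v}(u\wedge\nu)\Big),$$

where $\nu$ also denotes the conjunction of literals describing that input. This formula has size $O(|V|)$ and an implementation with state graph $G$. Every implementation must announce the current vertex of $G$, so its state graph is a cover of $G$. Lower bounds for structured covers of $G$ therefore hold for all structured implementations of $\varphi_G$.

For $m\ge2$, a graph is *$m$-bounded* if it is strongly connected and has at most $m$ vertices and at most $m$ cycles. For upper bounds it suffices to treat such graphs.

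**Lemma 1.** *Suppose that every $3m$-bounded graph has, from each vertex, a structured cover with at most $N$ vertices and $c$ cycles. Then every machine with $n$ states and $m$ cycles has an equivalent structured machine with at most $n(mN+1)$ states and $mc$ cycles.*

*Proof.* Let $H$ be an SCC of the state graph with $m_H\ge1$ cycles. Let $A_H$ consist of the vertices with at least two successors in $H$, or of one arbitrary vertex if there are none. By (F1), $|A_H|\le m_H$, and at most $2m_H$ edges of $H$ start in $A_H$.

The graph $H\setminus A_H$ is acyclic, and each edge from $A_H$ into it begins a unique route back to $A_H$. Represent each such route by one new vertex. Two routes that meet have the same end, so the resulting graph has exactly $m_H$ cycles and is $3m$-bounded.

For each $a\in A_H$, take a structured cover of this graph from $a$, and expand the copies of new vertices into paths again. This yields a structured cover of $H$ from $a$ with at most $|H|N$ vertices and $c$ cycles. Use these covers as blocks, together with one copy of each state that lies in no set $A_H$. Direct every missing edge to the root of the block for its target. The blocks are connected acyclically, so (F3) applies and no further cycles arise. ∎

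## 3 Bounding the Depth

Let $G$ be $m$-bounded with $n$ vertices. Put

$$t=\lceil 2\log m\rceil+1,\qquad q=\lfloor \log m/\log t\rfloor+1,$$

so that $2^t>m^2$ and $t^q>m$. Let $K(X)$ denote the SCC of $G-X$ with more than $n/2$ vertices, if there is one. If $X\subseteq X'$ and $K(X')$ exists, then $K(X')\subseteq K(X)$.

We first find a separator that is a path, and then thin it out. A *jump* of a path $P$ is a walk of positive length whose ends, and no other vertices, lie on $P$.

**Lemma 2.** *There is a path $P=v_0\dots v_\ell$, some of whose vertices are called forks, such that:*

1. *$K(P)$ does not exist.*
2. *If there is a jump from $v_i$ to $v_j$ with $j>i+1$, then $v_i$ is a fork.*
3. *If there is a jump from $v_j$ to $v_i$ with $i<j$, then fewer than $t$ of $v_i,\dots,v_{j-1}$ are forks.*

*Proof.* We grow the path at random from an arbitrary $v_0$. Write $P_i=\{v_0,\dots,v_i\}$, and stop when $K(P_i)$ does not exist. Otherwise, call a successor of $v_i$ a *candidate* if it lies in $G-P_i$ and reaches $K(P_i)$ there.

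A candidate exists. For $i=0$ this is strong connectivity. For $i>0$, the vertex $v_i$ reaches the strongly connected set $K(P_{i-1})\supseteq K(P_i)$ in $G-P_{i-1}$. Choose $v_{i+1}$ uniformly among the candidates, and call $v_i$ a fork if there are at least two.

Property 1 is immediate. For Property 2, the second vertex of the jump differs from $v_{i+1}$. In $G-P_i$ it reaches $v_j$, and hence $K(P_{j-1})\subseteq K(P_i)$. So it is a second candidate.

If Property 3 fails, then from some $v_i$ onwards the path follows one cycle of $G$ while leaving $t$ forks. For a fixed index and a fixed cycle, this has probability at most $2^{-t}$. As $m^2 2^{-t}<1$, some outcome satisfies Property 3. ∎

Starting at $v_0$, cut $P$ into *segments*, each of which contains exactly $t$ forks and ends in a fork. Group them into *sections* of $3q+2$ consecutive segments. Whatever remains of $P$ forms a last section with fewer than $(3q+2)t$ forks. Property 3 implies:

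$(*)$ A walk that starts on $P$ after a segment and ends on $P$ before it visits that segment.

**Lemma 3.** *For each section $I$ there is a set $X_I$, consisting of the forks of $I$ and fewer than $t$ other vertices, such that no SCC of $G-X_I$ meets $P$ both before and after $I$.*

*Proof.* Let $F$ be the set of forks of $I$, and let $P^-$ and $P^+$ be the parts of $P$ before and after $I$. We may assume that both are nonempty, so $I$ consists of segments $I_1,\dots,I_{3q+2}$.

As $I$ ends in a fork, Property 2 excludes jumps from $I\setminus F$ to $P^+$. If there is also no jump from $P^-$ to $P^+$, then $X_I=F$ works. So let $J$ be such a jump, chosen to be a path.

By Menger's theorem, it suffices to show that $G-F$ does not contain $t$ disjoint paths from $P^+$ to $P^-$. Suppose it does. Choose them with no inner vertices in $P^+\cup P^-$, and call them *lanes*. By $(*)$, each lane visits all segments of $I$. By Property 2, it never moves to a later segment. We construct $t^q$ different cycles.

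Since $G$ is strongly connected, every edge of $P$ lies on a cycle formed by a subpath of $P$ and one backward jump. Fix one such cycle per edge. Let $A^-$ be their union over the edges within $P^-\cup I_1$, and let $A^+$ be their union over the edges within $I_{3q+2}\cup P^+$. Both graphs are strongly connected. By Property 3, $A^-$ contains no vertex of $P$ after $I_2$, and $A^+$ contains none before $I_{3q+1}$.

Every walk from $A^+$ to $A^-$ visits each of $I_3,I_6,\dots,I_{3q}$. To see this, extend the walk inside $A^+$ and $A^-$ until its ends lie on $P$, and apply $(*)$. In particular, $A^+$ and $A^-$ are disjoint. Let $J'$ be a subpath of $J$ from some $x\in A^-$ to some $y\in A^+$, with no inner vertex in $A^-\cup A^+$.

Now take any sequence $L_1,\dots,L_q$ of lanes, with repetitions allowed. Let $Q_i$ be a subpath of $L_i$ from $I_{3i+2}$ to $I_{3i-2}$. Traverse $Q_q,\dots,Q_1$, going along $P$ from the end of $Q_i$ in $I_{3i-2}$ to the start of $Q_{i-1}$ in $I_{3i-1}$. Extend this walk inside $A^+$ and $A^-$ to a walk from $y$ to $x$.

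The walk avoids the inner vertices of $J'$. These lie outside $P\cup A^-\cup A^+$, and if some $Q_i$ contained one, then following $J$ from there would give a jump from $I\setminus F$ to $P^+$. Hence the walk contains a path that forms a cycle with $J'$.

This cycle visits $I_{3i}$, and it does so only in vertices of $L_i$. It therefore determines $L_1,\dots,L_q$. We obtain $t^q>m$ cycles, a contradiction. ∎

**Theorem 1.** *Every $m$-bounded graph $G$ has a set $X$ of $O(\log^2 m/\log\log m)$ vertices such that each SCC of $G-X$ contains at most half of the vertices of $G$. Consequently, $d(G)=O(\log^3 m/\log\log m)$.*

*Proof.* Suppose that $K(X)$ exists for all $X$ with $|X|\le 2(3q+3)t$. By Property 1, each of these sets $K(X)$ meets $P$.

Let $I$ be the last section such that $K(X_I)$ contains no vertex of $P$ before $I$; the first section has this property. If a section $I'$ follows $I$, then $K(X_{I'})$ meets $P$ before $I'$, and hence not after $I'$. Put $X=X_I\cup X_{I'}$, or $X=X_I$ if there is no such section. Then $K(X)$ contains no fork.

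By Property 2, for each $j$ the set $K(X\cup\{v_j\})$ meets $P$ either only after $v_j$ or only before $v_j$. The first case holds for $j=0$ and the second for $j=\ell$. Pick $j$ such that the first holds for $j$ and the second for $j+1$. Then $K(X\cup\{v_j,v_{j+1}\})$ misses $P$, a contradiction.

The SCCs left by a separator are again $m$-bounded. Recursing for $\log m+1$ rounds gives the bound on the depth. ∎

## 4 Bounds on the Number of States

The depth determines the size of the smallest structured cover, up to a factor $n$.

### 4.1 Upper bounds

**Lemma 4.** *A graph with $n$ vertices and depth $d$ has, from each vertex, a structured cover with at most $n2^{d-1}$ vertices.*

*Proof.* For each vertex set $W$ we build a graph $R_W$ with at most $|W|2^{d(W)-1}$ vertices. It has an *entry* over each $v\in W$, from which it covers $W$. Moreover, every cycle contains an edge whose head lies on all paths from the entries to its tail.

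For $|W|=1$, take $W$ itself. If $W$ is not strongly connected, take the graphs for its SCCs, and direct the edges between SCCs to entries.

Otherwise, choose $v$ with $d(W-v)=d(W)-1$. Take two copies $R',R''$ of $R_{W-v}$ and one vertex $h$ over $v$. All edges to $v$ lead to $h$, and the other edges from $h$ lead to entries of $R''$. The new entries are $h$ and the entries of $R'$. Both copies are entered only through their old entries. Every new cycle passes through $h$ and stays in $R''\cup\{h\}$, which can be reached only through $h$. The size is at most $1+2(|W|-1)2^{d(W)-2}$. ∎

Lemmas 1 and 4 and Theorem 1 give:

**Theorem 2.** *Every Mealy machine with $n$ states and $m$ cycles has an equivalent structured machine with $n\cdot2^{O(\log^3m/\log\log m)}$ states.*

### 4.2 Lower bounds

The next lemma is an analogue of the star height lemma of Gruber and Holzer [11]. Its first step is in the spirit of McNaughton [15].

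**Lemma 5.** *Every structured cover $R$ of a rooted graph $G$, from its root, has at least $2^{d(G)-1}$ vertices.*

*Proof.* We first show $d(R)\ge d(G)$. Let $H$ be a strongly connected set in $G$. Call a nonempty set $X\subseteq\pi^{-1}(H)$ *full over $H$* if, for all $x\in X$, each edge of $H$ leaving $\pi(x)$ lifts to an edge from $x$ into $X$. The set $\pi^{-1}(H)$ is full, and every full set maps onto $H$.

We prove $d(X)\ge d(H)$ for full $X$ by induction on $|H|$. A bottom SCC of $X$ is full, so assume that $X$ is strongly connected. Pick $x$ with $d(X-x)=d(X)-1$. For each SCC $H'$ of $H-\pi(x)$, the set $X\cap\pi^{-1}(H')$ avoids $x$ and is full over $H'$. Thus $d(H-\pi(x))\le d(X)-1$, as required.

It remains to show $d(X)\le1+\log|X|$ for every strongly connected set $X$ in $R$. Let $D(x)$ be the set of vertices of $X$ that $x$ dominates. Choose $x\in X$ with $D(x)$ minimal subject to $|D(x)|>|X|/2$; the header of $X$ satisfies this condition.

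Let $Y$ be an SCC of $X-x$, with header $y$. If $x$ dominates $y$, then $Y\subseteq D(y)\subsetneq D(x)$. Otherwise $Y$ is disjoint from $D(x)$. In both cases $|Y|\le|X|/2$, and induction concludes the proof. ∎

**Theorem 3.** *For infinitely many $m$, there is an LTL specification of size $O(m)$ that has an implementation with at most $m$ states and $m$ cycles, while every structured implementation has $2^{\Omega(\log^2m/\log\log m)}$ states.*

*Proof.* For infinitely many $k$ there is a connected undirected cubic graph $F$ on $k$ vertices with treewidth $\Omega(k)$, namely an expander (see [9]). Read each undirected edge as two opposite edges. Then $d(F)$ is the treedepth of $F$, so $d(F)=\Omega(k)$. Also, $F$ has at most $4^k$ cycles, because a cycle selects at most one successor per vertex.

We use an attachment construction, as is done for trees in [4]. Let $G_1=F$. To obtain $G_{j+1}$, take $F$ and attach a private copy of $G_j$ to each vertex. The attachment is an undirected edge ending in the top copy of $F$ in $G_j$. All outdegrees are at most 5.

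For a connected set $U\subseteq F$, let $U^+$ be $U$ together with its attached copies. We claim that
$$d(U^+)\ge d(U)-1+d(G_j).$$
This is clear for $|U|=1$. Otherwise, any vertex deleted from $U^+$ lies in $\{u\}^+$ for some $u\in U$. Some component $U'$ of $U-u$ has $d(U')\ge d(U)-1$, and $U'^+$ survives the deletion. The claim follows by induction. Hence $d(G_j)\ge j(d(F)-1)$.

Take $j=\lfloor k/\log k\rfloor$ and $m=2^{3k+1}$. The graph $G_j$ has at most $2k^j\le m$ vertices. Each cycle lies in a copy of $F$ or on one attaching edge, so there are at most $k^j(4^k+1)\le m$ cycles. The depth is $\Omega(k^2/\log k)$. By Lemma 5, $\varphi_{G_j}$ is the required specification. ∎

## 5 Bounds on the Number of Cycles

### 5.1 Upper bounds

The tree of all simple paths remembers everything about the route taken, and so it is large. The cover of Lemma 4 remembers very little, and so its cycles may run back and forth through large parts of $G$. We now alternate between the two behaviors.

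Fix $0<\alpha\le1/2$ and an $m$-bounded graph $G=(V,E)$. Let $r=d(G)$, so that $r=O(\log^3m)$ by Theorem 1.

**Lemma 6.** *For $W\subseteq V$ and $\lambda\ge1$, there is a set $B\subseteq W$ with $|B|\le r|W|/\lambda$ such that every SCC $C$ of $W\setminus B$, called a piece, has the following properties. It has at most $\lambda$ vertices. It also has a guard $Z_C\subseteq B$ of size at most $r$, which meets every walk in $W$ that leaves $C$ and returns to it.*

*Proof.* Proceed in rounds. In each round, delete from every SCC with more than $\lambda$ vertices one vertex that lowers its depth. There are at most $r$ rounds, each with at most $|W|/\lambda$ deletions. Let $B$ be the set of deleted vertices, and let $Z_C$ consist of those deleted from SCCs containing $C$. Then $C$ is an SCC of $W\setminus Z_C$. ∎

We first build covers whose root paths are short.

**Lemma 7.** *Let $b\ge2$ and $j\ge0$ be integers. Every $W\subseteq V$ with $|W|\le b^j$ has, from each vertex $a$, a structured cover with $m^{O(jrb)}$ vertices in which each root path contains at most $(r+1)^j$ copies of any vertex.*

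*Proof.* The case $j=0$ is trivial. For $j>0$, apply Lemma 6 with $\lambda=b^{j-1}$, so that $|B|\le rb$. A *history* is a sequence of distinct vertices of $B$. To each history $\eta$ belong the following blocks:

* for each $u\in W\setminus B$, a block $(\eta,u)$, which is the inductively given cover from $u$ of the piece containing $u$;
* if $\eta$ is nonempty, a single vertex $(\eta)$ over its last element.

The root block is $(a)$ if $a\in B$, and $(\varepsilon,a)$ otherwise. An edge to $u\in W$ that is still missing at a block of $\eta$ leads

* to $(\eta,u)$, if $u\notin B$;
* to $(\eta u)$, if $u\in B$ does not occur in $\eta$;
* to $(\eta')$, if $\eta'$ is a prefix of $\eta$ that ends in $u$.

Edges of the third kind are back edges. The others extend the history, enter a piece from $(\eta)$, or move to a later piece. So the cover is structured by (F3). There are $m^{O(rb)}$ histories, which gives the size bound.

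A root path uses no back edge, so it contains at most one copy of each vertex of $B$. Between two blocks over the same piece $C$, it passes a copy of a vertex of $Z_C$. Hence it visits at most $r+1$ blocks over $C$, each along a root path of that block. ∎

From now on, let $\lambda=m^{1-\alpha}$, $b=\lceil m^\alpha\rceil$ and $j=\lceil1/\alpha\rceil$. For sets with at most $\lambda$ vertices, we call the covers of Lemma 7 *local covers*. A local cover has $2^{\tilde O(m^\alpha)}$ vertices. A root path is determined by its projection, so a local cover has at most
$$p=m^{\lambda(r+1)^j}=2^{\tilde O(m^{1-\alpha})}$$
root paths. We also fix the set $B$, the pieces and the guards that Lemma 6 yields for $V$ and $\lambda$. Thus $|B|\le rm^\alpha$.

**Tasks.** For $a\in W\subseteq V$, an *exit* of $(W,a)$ is a path in $W$ from $a$, followed by one edge that leaves $W$. The pair $(W,a)$ is a *task* if it has at most $m$ exits. In particular, $(V,a)$ is a task.

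For each task we construct a structured cover of $W$ from $a$. If $|W|\le\lambda$, we take a local cover. Otherwise we run a *phase*. A phase remembers the route everywhere except in one small region, and it lasts until the route has blocked both the way back to that region and the way out of $W$.

**Records.** Consider a walk in $W$ from $a$.

* Its *anchor* is its first vertex that lies in an SCC of $W$ meeting $B$.
* Its *region* $S$ is the SCC of $W\setminus B$ containing the anchor. If there is no anchor, or if the anchor is in $B$, then $S=\emptyset$. A nonempty region lies in a piece, so $|S|\le\lambda$.
* Its vertices outside $S$ are *marked*.

If no marked vertex is repeated, the walk has a *record*, obtained by shortening each maximal run in $S$ to its first vertex. The record determines the anchor and the region.

Let $\rho$ be a record that ends in a marked vertex $u$. Let $W_\rho$ be the set of vertices reachable from $u$ in $W$ without visiting another marked vertex. We call $\rho$ *sealed* if it has at least two entries, $W_\rho\cap S=\emptyset$, and no edge leads from $W_\rho$ out of $W$. Records that end in $S$ are not sealed. Let $\mathcal T$ be the tree of all records without a sealed proper prefix.

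**Lemma 8.**

1. *Each record has at most $r+1$ entries in its region, and $|\mathcal T|\le m^{O(r)}$.*
2. *If $\rho$ is sealed and ends in $u$, then $(W_\rho,u)$ is a task.*
3. *If $\rho$ is sealed, then $|W_\rho|\le\lambda$ or $|W_\rho\cap B|<|W\cap B|$.*

*Proof.* (1) Between two runs in $S$, the walk follows an ear of $S$. This ear meets $B$, because $S$ is an SCC of $W\setminus B$. It thus leaves the piece $C\supseteq S$ and contains a vertex of $Z_C$. These vertices are marked, so there are at most $r$ such ears.

Each sealed record in $\mathcal T$ extends an unsealed one by one vertex. So it suffices to count unsealed records with at least two entries. If $S=\emptyset$, such a record is a prefix of an exit, which leaves at most $m^2$ possibilities. If $S\ne\emptyset$, the record is determined by three parts.

* *The path from $a$ to the anchor.* If $W=V$, this is just $a$. Otherwise, continue from the anchor along any path until it leaves $W$. The vertices before the anchor lie in earlier SCCs of $W$, so the result is an exit. There are at most $m^2$ choices.
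* *At most $r$ ears of $S$.* By (F2), there are at most $(m+1)^r$ choices.
* *The tail after the last run in $S$.* As the record is unsealed, a nonempty tail can be continued through $W_\rho$, either to $S$, or out of $W$ while avoiding $S$. In the first case it is part of an ear. In the second case it is part of an exit, obtained by prefixing the path to the anchor and a path in $S$. There are at most $2m^2+1$ choices.

(2) Every exit of $(W_\rho,u)$ ends in a marked vertex $w\ne u$. A walk with record $\rho$ leads from $w$ to $u$ through marked vertices and $S$, so it meets $W_\rho$ only in $u$. It therefore contains a path that closes the exit to a cycle. The exit is recovered by following this cycle from $u$ until it leaves $W_\rho$. Hence there are at most $m$ exits.

(3) Let $\rho$ end in $u$, and let $H$ be the SCC of $W$ containing $u$. Then $W_\rho\subseteq H$. Indeed, from a vertex of $W_\rho\setminus H$ no marked vertex is reachable within $W$. A path of $G$ from there to $u$ would thus lead through $W_\rho$ out of $W$.

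If $H\cap B=\emptyset$, then $H$ lies in a piece and $|W_\rho|\le\lambda$. Otherwise there is an anchor $y$. If $y\notin H$, then the SCC of $y$ contains a vertex of $B$ outside $W_\rho$, and we are done.

So let $y\in H$. If $y=u$, then all other entries of $\rho$ lie in earlier SCCs of $W$. No edge of $G$ then leaves $W_\rho$, although $a\notin W_\rho$, which is impossible. Hence $y\ne u$. We are also done if some marked vertex other than $u$ lies in $B$. So assume there is none. In particular, $y\notin B$ and $S\neq\emptyset$.

Take a path in $H$ from $u$ to $S$. It meets $B$, since otherwise $u$ would belong to $S$. Let $z$ be its last vertex in $B$. No vertex $w$ after $z$ is marked. Otherwise the recorded walk would lead from $y$ to $w$ in $W\setminus B$, and the path would lead from $w$ to $S$ in $W\setminus B$, giving $w\in S$. So $z\in W_\rho$ would imply that $W_\rho$ meets $S$. Therefore $z\in(W\cap B)\setminus W_\rho$. ∎

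**Theorem 4.** *Fix $0<\alpha\le1/2$. Every Mealy machine with $n$ states and $m$ cycles has an equivalent structured machine with $n\cdot2^{\tilde O(m^\alpha)}$ states and $2^{\tilde O(m^{1-\alpha})}$ cycles. The hidden factors depend on $\alpha$.*

*Proof.* By Lemma 1, it suffices to cover the tasks $(V,a)$. The phase for a task $(W,a)$ has one block for each record $\rho\in\mathcal T$. If $\rho$ ends in $u$, this block is

* a local cover of $S$ from $u$, if $u\in S$;
* the recursively constructed cover for the *subtask* $(W_\rho,u)$, if $\rho$ is sealed;
* a single copy of $u$, with its self-loop if it has one, otherwise.

Consider an edge to $w\in W$ that is still missing at the block of $\rho$. If $w$ is marked in $\rho$, the edge leads to the block of the prefix of $\rho$ that ends in $w$. That block is a single vertex, and the edge is a back edge. Otherwise $\rho$ is unsealed, and the edge leads to the root of the block of $\rho w$. The result is a cover of $W$ from $a$, and it is structured by (F3).

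*States.* By Lemma 8, phases are nested at most $|B|+1$ deep, and each has $m^{O(r)}$ blocks. The final cover therefore has
$$N\le m^{O(r(|B|+1))}\cdot2^{\tilde O(m^\alpha)}=2^{\tilde O(m^\alpha)}$$
vertices.

*Cycles.* With the recursion expanded, the cover is a tree of single vertices and local covers, together with back edges to single vertices higher up in the tree. A cycle consists of a path from its header $h$ to a vertex $x$, followed by the edge from $x$ to $h$. This path is a suffix of a root path, so it only moves down the tree.

Fix $h$ and $x$. If the cycle lies in one local cover, there are at most $p$ possibilities. Otherwise $h$ is a single-vertex block of some phase. The path may enter a subtask $(W',u')$ of this phase, and then $\pi(h)\notin W'$. It cannot go on into a subtask $(W'',u'')$ of $(W',u')$. Indeed, sealing ensures that no edge leads from $W''$ out of $W'$, whereas $\pi(x)$ has an edge to $\pi(h)$.

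The path thus touches at most two phases. By Lemma 8(1), it passes through at most $2r+2$ local covers, each along a root path. Altogether there are at most $N^2p^{2r+2}=2^{\tilde O(m^{1-\alpha})}$ cycles. ∎

### 5.2 Lower bounds

For $\ell\ge1$, let $k=2\ell+2$. The graph $T_\ell$ has vertices $(i,x,y)$, with *cell* $i\in\{1,\dots,k\}$, *row* $x\in\{0,1\}$ and *column* $y\in\{0,1\}$. Its edges are

$$(i,x,0)\to(i,x,1),\qquad (i,x,1)\to(i+1,x',0),$$
$$(i,0,y)\to(i,1,y),\qquad (i,1,y)\to(i-1,0,y'),$$

for all values for which both ends exist. The graph is strongly connected and has outdegree at most 4. The map $(i,x,y)\mapsto(k+1-i,y,x)$ is an automorphism.

A cycle meeting cells $i-1$ and $i+1$ would traverse cell $i$ along two disjoint paths, one in each direction. One of them would contain a whole row and the other a whole column, which is impossible. So every cycle lies within two adjacent cells, and $T_\ell$ has $O(\ell)$ cycles.

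**Theorem 5.** *The specification $\varphi_{T_\ell}$ has size $O(\ell)$ and an implementation with $O(\ell)$ states and cycles. Every structured implementation with $N$ states and $c$ cycles satisfies*
$$\big(2\log\min(N,c)+3\big)\,\big(\log c+3\big)>\ell .$$

*Proof.* Let $L$ be a bottom SCC of the implementation, and let $h$ be its header. By symmetry, we may assume that $h$ lies over a cell $i_0\le\ell+1$. A root path to $h$ meets $L$ only in $h$. Hence, for $z\in L$, every dominator of $z$ in $L$ lies on every path from $h$ to $z$.

*Claim.* On any path $h=z_0,\dots,z_e=z$, the subpath between two consecutive dominators of $z$ is part of a cycle.

Let $z_i$ and $z_j$ be these dominators, with $i<j$. Follow a path from $z_j$ to $h$ until it first meets $\{z_0,\dots,z_{j-1}\}$, say in $z_g$. Together with $z_g,\dots,z_j$, this forms a cycle. The header of the cycle dominates $z_g$, so it is one of $z_0,\dots,z_g$, and therefore equals $z_g$. Thus $z_g$ dominates $z_j$, and hence $z$. This forces $g\le i$ and proves the claim.

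Now consider a random path in $T_\ell$. It goes from $\pi(h)$ to $(i_0,1,1)$ within that cell, and then traverses the next $\ell$ cells along independent, uniformly random rows. Lift it to $L$ from $h$, using a fixed choice of lift for each state and edge. The lift is a path. Let $z$ be its last state.

Put $t=\lceil\log c\rceil+2$ and $q=\lfloor\ell/t\rfloor$. Among the random cells, choose $q$ disjoint windows of $t$ consecutive cells. Call a window *closed* if the lifted path over it, together with the preceding state, is part of a cycle. Given the earlier choices, each cycle agrees with at most one of the $2^t$ choices in the window. So a window is closed with probability at most $c2^{-t}\le1/4$.

By Markov's inequality, with probability at least $1/2$ at most $q/2$ windows are closed. By the claim, a dominator of $z$ in $L$ lies over each of the other windows. Call a possible last state *good* if it has dominators in $L$ over at least $q/2$ of the random cells. Then $z$ is good with probability at least $1/2$.

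A path ending in a given good state contains all these dominators, which prescribes its row in at least $q/2$ cells. Each good state is thus reached with probability at most $2^{-q/2}$. Hence there are at least $2^{q/2-1}$ good states.

Good states lie over cell $i_0+\ell<k$ and column 1, so each has at least two successors in $L$. By (F1), their number is also a lower bound on $c$. Therefore $q\le2\log\min(N,c)+2$, and the theorem follows from $\ell<(q+1)t$. ∎

### 5.3 The trade-off between states and cycles

Theorems 4 and 5 match up to polylogarithmic factors in the exponents.

**Corollary 1.** *Consider LTL specifications that have an implementation with at most $m$ states and $m$ cycles. In the worst case over these specifications:*

1. *the least number of cycles of a structured implementation lies between $2^{\Omega(\sqrt m)}$ and $2^{\tilde O(\sqrt m)}$;*
2. *for fixed $0<\alpha\le1/2$, a structured implementation with $2^{\tilde O(m^\alpha)}$ states can achieve $2^{\tilde O(m^{1-\alpha})}$ cycles, and needs $2^{m^{1-\alpha}/\operatorname{polylog}m}$ cycles;*
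3. *structured implementations with quasi-polynomially many states exist, but need $2^{m/\operatorname{polylog}m}$ cycles.*

*Proof.* The upper bounds are Theorems 4 and 2. The lower bounds follow from Theorem 5 with $\ell=\Theta(m)$. ∎

*Remark.* The tree of all simple paths from a root, with its back edges, is a structured cover. Lemma 4 of [6] states a polynomial size bound for the witness-trees derived from this unfolding, which might seem to contradict our lower bounds. That bound does not hold for the complete unfolding: from every root, $T_\ell$ has at least $2^\ell$ paths. A branch can end because all its successors already occur on it, without closing a cycle through the root.

## 6 Conclusions

A bound on the number of cycles does bring a Mealy machine close to a structured program, provided that closeness is measured in states. The blow-up is then quasi-polynomial, though not polynomial. Measured in cycles, the worst-case price is $2^{m^{1/2+o(1)}}$, and it rises along an essentially tight curve as the program is required to be smaller. Minimizing cycles can therefore favor machines that are far better, by that measure, than every variable-free structured program for the same specification.

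Two quantitative gaps remain. We do not know whether the polylogarithmic factors in Theorem 4 can be removed. For states alone, we have only placed the logarithm of the worst-case blow-up between $\Omega(\log^2m/\log\log m)$ and $O(\log^3m/\log\log m)$. Separators of size $O(\log m)$ in Theorem 1 would close this second gap up to a factor $\log\log m$.
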